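# Nearest-Neighbor Spatial Regression Methods: How Many Neighbors Does Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor (Vecchia) approximations are a standard way to fit spatial regression models to large data sets. We study their effect on inference for regression coefficients in the Gaussian linear model as the sites fill a bounded region.

Suppose first that the approximation is applied to noisy responses with a fixed number $m$ of neighbors, and that the covariates and covariance function are continuous. Under mild design conditions, and for every ordering of the sites, it then behaves like a restricted spatial regression. The estimate merges with ordinary least squares, the reported covariance is asymptotically a multiple of $(X^TX)^{-1}$, and coverage tends to zero.

We then find how many neighbors are needed for the periodic exponential covariance on the two-dimensional torus, with known covariance parameters and quasi-uniform sites in maximin order. The critical size is $n^{1/2}$ for the response model, $n^{1/4}$ for noise-free data, and $n^{1/6}$ for the latent nearest-neighbor Gaussian process. Above this size, inference is asymptotically exact for every design matrix. Below it, provided $m$ exceeds a constant, coverage tends to zero for every coefficient of a model with twice continuously differentiable covariates.

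**Keywords:** Confounding; Spatial Statistics; Vecchia Approximation; Coverage; Screening Effect

## 1. Introduction

Spatial regression models for large data sets are rarely fit exactly. The covariance matrix is replaced by a cheaper one, which is usually judged by its predictions. The fitted model is then often used to decide whether a covariate is associated with the response.

Khan and Calder (2022) asked what such replacements do to inference on regression coefficients. They answered the question for restricted spatial regression (RSR), a class containing the models of Reich et al. (2006) and Hughes and Haran (2013). An RSR model returns the non-spatial point estimate and a posterior covariance proportional to $(X^TX)^{-1}$, whatever its basis vectors, and its intervals are typically too short. Zimmerman and Ver Hoef (2022) reached parallel frequentist conclusions; see Khan and Berrett (2023) and Bradley (2024) for the subsequent debate.

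Meanwhile, partly because of the limitations of low-rank models (Stein, 2014), much of applied practice has moved to the approximation of Vecchia (1988) and the nearest-neighbor Gaussian process (NNGP) of Datta et al. (2016). These have full rank and impose no orthogonality, so they appear to be safe from this criticism.

The strongest guarantees we know of support that impression. Schäfer et al. (2021) and Kang et al. (2024) show that order $\log^d n$ neighbors make the Kullback–Leibler error vanish for boundary-conditioned fields whose covariance is the Green's function of an integer-order elliptic operator. Szabo and Zhu (2024) obtain optimal posterior contraction rates for Vecchia priors in nonparametric regression. It is also known that noise weakens the screening effect on which the method relies (Katzfuss and Guinness, 2021), and that distant neighbors can improve the estimation of covariance parameters (Stein et al., 2004). None of this work determines the coverage of regression coefficients under the planar exponential covariance, whose operator has fractional order.

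In this work, we show that the failure found by Khan and Calder extends to nearest-neighbor methods. Theorem 1 shows that the response model with few neighbors and continuous covariates asymptotically reproduces the RSR posterior. Theorem 2, our main result, gives matching necessary and sufficient growth rates for $m$ in each of the three usual formulations, for the exponential covariance on the torus in maximin order. All three rates are powers of $n$, and they differ.

Section 2 describes the models, Section 3 states the results, and Section 4 discusses their limits. Conditions are listed in Appendix A and proofs are in Appendix B.

## 2. Background

### 2.1 Inference on Regression Coefficients under a Working Covariance

At sites $s_1,\dots,s_n$ we observe

$$Y=X\beta+Z+\epsilon,\qquad Z\sim N(0,\mathbf K),\qquad \epsilon\sim N(0,\tau^2I).$$

Here $Z$ and $\epsilon$ are independent, $\mathbf K_{ij}=K(s_i,s_j)$, and the $i$th row of $X$ holds the covariates $x_1(s_i),\dots,x_p(s_i)$. One of them may be the intercept. Let $\Sigma=\mathbf K+\tau^2I$, and let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$.

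An analysis with working covariance $\tilde\Sigma$ and a flat prior gives $\beta\mid Y\sim N(\tilde\beta,\tilde V)$, where

$$\tilde V=(X^T\tilde\Sigma^{-1}X)^{-1},\qquad \tilde\beta=\tilde VX^T\tilde\Sigma^{-1}Y .$$

The equal-tailed credible interval $\tilde\beta_j\pm z_{\alpha/2}\tilde V_{jj}^{1/2}$ is also the Wald interval. Coverage is always computed under the exact model. We write $\hat\beta,V$ for the case $\tilde\Sigma=\Sigma$, and $\hat\beta_{NS}$ for ordinary least squares.

**Definition 1.** A sequence $\tilde\Sigma$ *preserves inference* if, uniformly over all full-rank $X$ and all $j$,

$$\tilde V_{jj}/V_{jj}\to1\qquad\text{and}\qquad E(\tilde\beta_j-\hat\beta_j)^2/V_{jj}\to0 .$$

It *collapses* for given covariates if $\tilde V\to0$ and the coverage of every coefficient tends to zero.

In the first case coverage tends to $1-\alpha$. In the second, the Type-S error rate, meaning the probability that the interval for a zero coefficient excludes zero, tends to one.

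### 2.2 Nearest-Neighbor Approximations

Order the sites, and let $N_i$ consist of the $\min(m,i-1)$ predecessors nearest to $s_i$, with ties broken arbitrarily. Given a covariance matrix $C$, let

$$\tilde\ell_i(y)=y_i-\sum_{j\in N_i}w_{ij}y_j$$

be the error of the best linear predictor of $y_i$ from $N_i$ under $N(0,C)$, and let $\tilde v_i$ be its variance. The Vecchia approximation $\mathcal V_m(C)$ is defined by

$$y^T\mathcal V_m(C)^{-1}y=\sum_i\tilde\ell_i(y)^2/\tilde v_i .$$

Table 1 lists the three ways it is used. The latent model is the original NNGP, and the response model is described by Finley et al. (2019). In the *maximin* ordering recommended by Guinness (2018), each site is chosen to be as far as possible from its predecessors.

**Table 1.** Three formulations and their critical sizes in Theorem 2.

| Model | Noise | $\tilde\Sigma$ | $m_n^*$ |
|---|---|---|---|
| Response | $\tau>0$ | $\mathcal V_m(\mathbf K+\tau^2I)$ | $n^{1/2}$ |
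| Noise-free | $\tau=0$ | $\mathcal V_m(\mathbf K)$ | $n^{1/4}$ |
| Latent | $\tau>0$ | $\mathcal V_m(\mathbf K)+\tau^2I$ | $n^{1/6}$ |

## 3. Consequences of Local Conditioning

### 3.1 Properties of the Posterior Distribution

Our first result holds in every dimension and for every ordering. Conditions A.1 ask for continuous covariates, a continuous and strictly positive definite covariance with constant variance $\sigma^2$, and mild regularity of the design. They allow any fixed $m$. Under Hölder continuity they also allow $m$ to grow like a small power of $n$.

**Theorem 1.** Under conditions A.1, the response model satisfies

$$E|\tilde\beta-\hat\beta_{NS}|^2\to0,\qquad \tilde V=(1+o(1))\,\frac{(\tau^2+m\sigma^2)(\tau^2+(m+1)\sigma^2)}{\tau^2}\,(X^TX)^{-1},$$

where the second relation holds in the sense of quadratic forms. The coverage of each coefficient is $O(m/\sqrt n)$, and the model collapses.

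*Proof*: See Appendix B.1.

This is the form of the RSR posterior in Theorem 1 of Khan and Calder (2022). The range and smoothness of the field have disappeared from both moments. The next result shows that the failure persists when covariance parameters are estimated, and when the coefficient could have been estimated consistently.

**Corollary 1.** Consider the response model under A.1, with $m$ fixed.

1. Suppose the covariates belong to $H$. Let the working covariance function and nugget be chosen by a rule invariant under $Y\mapsto Y+Xb$, from an equicontinuous family in which $(\sigma^2,\tau^2)$ stays in a compact subset of $(0,\infty)^2$. Then the plug-in intervals have coverage $O(n^{-1/2})$.
2. Let $p=1$, and replace the covariate by $x_1(s_i)+\xi_i$. Suppose the $\xi_i$ are i.i.d., bounded, centered, nondegenerate, and independent of $(Z,\epsilon)$. Then $\hat\beta-\beta=O_P(n^{-1/2})$, but $\tilde\beta$ is inconsistent and its coverage tends to zero.

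*Proof*: See Appendix B.2.

Consistency of exact generalized least squares for covariates with a non-spatial component is studied much more generally by Gilbert et al. (2023). Part 2 shows that the approximation loses this property.

We now ask how large $m$ must be. Conditions A.2 specify the periodic exponential covariance on the two-dimensional torus, with quasi-uniform sites in maximin order.

**Theorem 2.** Under conditions A.2, there is a constant $m_0$ such that the following holds for each model in Table 1.

1. If $m\ge m_0$ and $m/m_n^*\to0$, the model collapses. Here the covariates are any fixed, linearly independent $C^2$ functions, and $m_0$ may depend on them.
2. If $m/m_n^*\to\infty$, all eigenvalues of $\tilde\Sigma^{-1}\Sigma$ tend to one uniformly, and the model preserves inference.

*Proof*: See Appendices B.3–B.5.

### 3.2 Implications for Inference

The three rates have the following informal explanation. A smooth covariate $x$ carries bounded information, because $x^T\Sigma^{-1}x\le\|x\|^2$ for every $n$. Exact kriging therefore predicts it almost perfectly from the earlier sites.

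Kriging from $m$ neighbors instead leaves a systematic error of order $\tilde v_i/m$. The likelihood treats this error as information about $\beta$ and adds it up over the sites, for a total of order $\sum_i\tilde v_i/m^2$. This is $n/m^2$ in the response model and $n^{1/2}/m^2$ without noise.

In the latent model, the noise hides the field at scales below $n^{-1/3}$. In effect only the first $n^{2/3}$ sites contribute, and the total is $n^{1/3}/m^2$. Thus noise raises the required number of neighbors when it is placed inside the approximation, and lowers it when it is kept outside.

When a model collapses, $\tilde\beta_j$ has vanishing variance under the working law but not under the true law, so the two laws become mutually singular. The polylogarithmic guarantees cited in Section 1 therefore cannot extend to this covariance. Edge effects are not the cause, since the torus has no boundary.

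Khan and Calder describe a method as alleviating spatial confounding if it retains the non-spatial estimate and reports variances between the non-spatial and spatial ones. If $m\to\infty$ within the range of Theorem 1 and the covariates lie in $H$, the response model meets both requirements asymptotically. Its coverage still tends to zero.

## 4. Discussion

An approximation need not be low-rank or orthogonal to the covariates to share the defects of RSR. In the setting of Theorem 1, no ordering removes them. In the setting of Theorem 2, a polynomial number of neighbors is both necessary and sufficient, and the latent model needs far fewer than the response model.

The sharp rates are proved for one covariance, on the torus, in maximin order, with known parameters. We have not computed $m_0$ or treated $m\asymp m_n^*$, and we make no claim about the size of the effect at a given sample size. Sharp rates for regions with boundary, other smoothness values, and count data are left open.

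## Appendix A. Conditions

The sites and their ordering are nonrandom and may change with $n$.

**A.1 Conditions for Theorem 1**

1. The sites lie in the unit cube or flat torus of dimension $d\ge1$. Every ball of radius $t$ contains at most $C(nt^d+\log n)$ of them.
2. $K$ is continuous, $K(s,s)=\sigma^2$, and $\iint K\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$. All Matérn covariances qualify. Also $\tau>0$.
3. The covariates are fixed continuous functions, and $X^TX\succeq cnI$ for some $c>0$.
4. Either $m\ge1$ is fixed, or $K$ and the covariates are Hölder continuous with exponent $\vartheta\in(0,1]$ and $m^{4+2d/\vartheta}=o(n)$.

**A.2 Conditions for Theorem 2**

1. The sites lie in $\mathbb T=\mathbb R^2/\mathbb Z^2$ and are in maximin order. They are $cn^{-1/2}$-separated, and every point of $\mathbb T$ is within $Cn^{-1/2}$ of a site.
2. $K(s,s')=K(s-s')$, where $K(y)=\sigma_0^2\sum_{k\in\mathbb Z^2}e^{-\kappa|y+k|}$. The parameters $\sigma_0,\kappa>0$ and $\tau\ge0$ are fixed and known.

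## Appendix B. Proofs of Theorems

We write $\lesssim$ for an inequality up to a constant independent of $n$, $m$ and the site, and $|\cdot|$ for the Euclidean norm. We repeatedly use the standard identity

$$y^T\Sigma^{-1}y=\min\{\|f\|^2+\tau^{-2}|\zeta|^2:\ y_i=f(s_i)+\zeta_i\},\tag{1}$$

with $\zeta=0$ when $\tau=0$.

**Lemma 1.**

(i) If $(1-\delta)\Sigma^{-1}\preceq\tilde\Sigma^{-1}\preceq(1+\delta)\Sigma^{-1}$ with $\delta\to0$, then $\tilde\Sigma$ preserves inference.

(ii) Suppose $x_j\in H$. An interval of length at most $w$ that shifts by $b_j$ under $Y\mapsto Y+Xb$ covers $\beta_j$ with probability at most $w\|x_j\|/\sqrt{2\pi}$.

*Proof.* For (i), $\tilde V=(1+O(\delta))V$ and $\operatorname{Var}\tilde\beta\preceq(1+\delta)\tilde V$. The Gauss–Markov identity $\operatorname{Var}(\tilde\beta-\hat\beta)=\operatorname{Var}\tilde\beta-V$ gives the claim.

For (ii), the interval is $\hat\beta_j$ plus a function of $Y-X\hat\beta$. The Gaussian variable $\hat\beta_j$ is independent of that residual, and by (1) its variance is at least $1/(X^T\Sigma^{-1}X)_{jj}\ge\|x_j\|^{-2}$. ∎

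### B.1 Proof of Theorem 1

The idea is that, in any ordering, most sites have all their neighbors so close that the kriging weights are nearly equal.

Let $\omega=\omega(2t)$ be a common modulus of continuity of $K$ and the covariates at distance $2t$. By A.1[4], we can choose $t=t_n$ with

$$m^2(\omega+t)\to0,\qquad m^4t^{-d}=o(n).$$

Call a site *good* if it has $m$ predecessors within distance $t$. Partition the domain into $O(t^{-d})$ cells of diameter at most $t$. Only the first $m$ sites of a cell can be bad, so there are $O(mt^{-d})$ bad sites.

At every site, $\tau^2(1+\sum_jw_{ij}^2)\le\tilde v_i\le\sigma^2+\tau^2$. Hence $W_i=1+\sum_j|w_{ij}|\lesssim\sqrt m$. The bad sites therefore contribute $O(m^2t^{-d})=o(n/m^2)$ to $X^T\tilde\Sigma^{-1}X$. The same bound holds, in $L^2(P)$, for their contribution to $X^T\tilde\Sigma^{-1}(Z+\epsilon)$.

At a good site put $\gamma_i=1-\sum_jw_{ij}$. The normal equations read

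$$\tau^2w_{ij}=\sigma^2\gamma_i+O(\omega W_i).$$

Summing over $j$ and substituting back gives $\gamma_i=\gamma+O(\omega W_i)$ and $w_{ij}=w+O(\omega W_i)$, where

$$\gamma=\frac{\tau^2}{\tau^2+m\sigma^2},\qquad w=\frac{\sigma^2}{\tau^2+m\sigma^2}.$$

Since $m\omega\to0$, it follows that $W_i=O(1)$. Put $v=\tau^2+\sigma^2\gamma$. Uniformly over good sites,

$$\tilde v_i=v+o(1),\qquad \tilde\ell_i(x_j)=\gamma\{x_j(s_i)+o(1)\},\qquad \|\tilde\ell_i(Z)-\gamma Z_i\|_{L^2(P)}\lesssim\sqrt\omega=o(\gamma).$$

It remains to control the noise. Let $c_j$ count the good sites having $j$ as a neighbor. Then $\sum_jc_j\le nm$, and $\max_jc_j\lesssim nt^d+\log n=o(n/m)$. In the good part of $X^T\tilde\Sigma^{-1}\epsilon$, the coefficient of $\epsilon_j$ is $O(\gamma(1+c_j/m))$. That part therefore has variance $o(\gamma^4n^2)$. Altogether,

$$X^T\tilde\Sigma^{-1}X=\frac{\gamma^2}{v}\{X^TX+o(n)\},\qquad X^T\tilde\Sigma^{-1}(Z+\epsilon)=\frac{\gamma^2}{v}\{X^TZ+o_{L^2}(n)\}.\tag{2}$$

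As $X^T\epsilon=o_{L^2}(n)$, this proves both displayed claims of the theorem.

Finally, take any subsequence along which the empirical distribution of the sites converges, say to $\pi$. Let $x=(x_1,\dots,x_p)^T$, and let $a$ be the $j$th column of $(\int xx^Td\pi)^{-1}$. The variance of $\hat\beta_{NS,j}$ tends to $\iint K\,d\mu\,d\mu$, where $d\mu=a^Tx\,d\pi$. This limit is positive because $\int x_j\,d\mu=1$. So the Gaussian variable $\tilde\beta_j$ has variance bounded away from zero, while the interval has length $O(m/\sqrt n)$. ∎

### B.2 Proof of Corollary 1

The first relation in (2) is uniform over the family in part 1, so Lemma 1(ii) proves that part.

For part 2, let $\varsigma^2=\operatorname{Var}\xi_i$ and $x=(x_1(s_i))_i$. Since $E\,\xi^T\Sigma\xi=O(n)$, we have $V\le\xi^T\Sigma\xi/(\xi^TX)^2=O_P(1/n)$.

The bad sites again contribute $o_P(n)$. Let $\Omega$ be the part of $\tilde\Sigma^{-1}$ coming from good sites. Its trace is $n(1+mw^2)/v+o(n)$, and its operator norm is $O(1+\max_jc_j)=o(n)$. By Chebyshev's inequality,

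$$\xi^T\Omega\xi=\varsigma^2\operatorname{tr}\Omega+o_P(n),\qquad \xi^T\Omega x=o_P(n),\qquad \xi^T\Omega(Z+\epsilon)=o_P(n).$$

Together with (2), this gives $\tilde V=O_P(1/n)$ and

$$\tilde\beta-\beta=\frac{x^TZ}{|x|^2+n\varsigma^2(1+mw^2)/\gamma^2}+o_P(1).$$

The leading term is Gaussian, with variance bounded away from zero as in B.1. ∎

### B.3 Preliminaries for Theorem 2

The general strategy is as follows. Lemma 2 shows that the conditional covariance function is concentrated near the site being predicted. Lemma 3 turns this into an upper bound on the approximation error. Lemmas 4 and 5 show that smooth covariates attain the bound. These results settle the response and noise-free models, and B.5 transfers them to the latent model.

**Geometry.** Let $S_i=\{s_1,\dots,s_i\}$ and $\lambda_i=i^{-1/2}$. In maximin order, $S_i$ is $d_i$-separated, where $d_i=\operatorname{dist}(s_i,S_{i-1})$. Also, every point is within $d_i+Cn^{-1/2}\lesssim d_i$ of $S_{i-1}$. Comparing areas gives $d_i\asymp\lambda_i$. For $i>m$, the distance $r_i$ to the $m$th nearest predecessor therefore satisfies

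$$r_i\asymp\rho_i:=(m/i)^{1/2}.$$

*Level $j$* is the index set $I_j=\{i\le n:4^j\le i<4^{j+1}\}$.

**Sobolev estimates.** The space $H$ is $H^{3/2}(\mathbb T)$. Its inner product is $\langle f,g\rangle=\int gLf$, where $L$ is a constant multiple of $(\kappa^2-\Delta)^{3/2}$. The kernel of $L$ is a multiple of $(\kappa^2-\Delta)^3K$, so it is $O(|y|^{-5})$ away from zero.

Let $B_t$ be the open disc of radius $t$ about the origin. Fix a smooth radial $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$, and put $\chi_t=\chi(\cdot/t)$ and $\bar\chi_t=1-\chi_t$. For a disc $B$ define

$$[f]_B^2=\iint_{B\times B}\frac{|\nabla f(y)-\nabla f(y')|^2}{|y-y'|^3}\,dy\,dy'.$$

For discs that overlap at most $M$ times, $\sum_B[f]_B^2\lesssim M\|f\|^2$. We use the following standard facts, with $t\le1/10$.

- **(P1)** $|f(y)-f(y')|\lesssim|y-y'|^{1/2}\|f\|$ and $\|f\|_{H^1}\lesssim\|f\|_{L^2}^{1/3}\|f\|^{2/3}$.
- **(P2)** On a disc $B$ of radius $3t$ there is an affine $q$ with $\|f-q\|_{L^\infty(B)}+\|\nabla(f-q)\|_{L^2(B)}\lesssim t^{1/2}[f]_B$.
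- **(P3)** $\|\chi_tf\|\lesssim[f]_{B_{3t}}+t^{-3/2}\|f\|_{L^2(B_{3t})}$.
- **(P4)** If $N$ contains all points of $S_k$ within $C\lambda_k$ of a set $U$, for a sufficiently large $C$, then $\|f\|_{L^2(U)}^2\lesssim\lambda_k^3\|f\|^2+\lambda_k^2\sum_Nf^2$.
- **(P5)** If $P$ is $t$-separated and $\phi_t=\chi_t/\int\chi_t$, then $\sum_P(f-\phi_t*f)^2\lesssim t\|f\|^2$ and $\sum_P(\phi_t*f)^2\lesssim t^{-2}\|f\|_{L^2}^2$.
- **(P6)** Values $g$ on a $t$-separated set $P$ have the interpolant $F=\sum_{q\in P}g(q)\chi_{t/4}(\cdot-q)$, which satisfies $\|F\|\lesssim t^{-1/2}|g|$ and $\|F\|_{H^1}\lesssim|g|$.

Here (P2) combines the fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) with Sobolev embedding. Facts (P3) and (P6) follow by scaling. For (P4), a sampling inequality of the kind in Narcowich et al. (2005), cover $U$ by discs of radius comparable to $\lambda_k$ that each contain a well-shaped triangle of sites, and apply (P2). Fact (P5) follows from (P2) and Cauchy–Schwarz, since $\phi_t$ reproduces affine functions.

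**Conditional covariances.** Until B.5, all predictors are computed under $\Sigma$, with $\tau\ge0$. Let $\ell_i,v_i$ be the error and variance obtained from all predecessors. Put

$$e_i=\ell_i/\sqrt{v_i},\qquad \tilde e_i=\tilde\ell_i/\sqrt{\tilde v_i},$$

so that $\sum_ie_i(y)^2=y^T\Sigma^{-1}y$. Define the resolution

$$h_i=\lambda_i\quad(\tau=0),\qquad h_i=\lambda_i^{2/3}\quad(\tau>0).$$

Fix $i$, move $s_i$ to the origin, and drop the index from $h$ and $\lambda$. Let $N\subset S_{i-1}$ contain all predecessors in $B_r$, where $C_0h\le r\le1$ and $C_0$ is a large constant. The case $r=1$ is exact conditioning.

Let $\ell=\delta_0-\sum_Nw_j\delta_{s_j}$ be the prediction error from $N$, with variance $v_N$. Set

$$u(y)=\operatorname{Cov}(\ell(Z),Z(y)),\qquad \|f\|_*^2=\|f\|^2+\tau^{-2}\sum_Nf^2 .$$

When $\tau=0$, we admit only functions vanishing on $N$ and omit the sum. The normal equations say $u(s_j)=\tau^2w_j$ on $N$. Hence

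$$\langle u,f\rangle_*=f(0),\qquad v_N=\tau^2+u(0).\tag{3}$$

By (P4), on $U=B_{r-C\lambda}\supset B_{3r/4}$,

$$\|f\|_{L^2(U)}\lesssim h^{3/2}\|f\|_* .\tag{4}$$

When $r=1$, $U$ is all of $\mathbb T$. By (P2) and (4), $|f(0)|\lesssim h^{1/2}\|f\|_*$, so $\|u\|_*\lesssim h^{1/2}$. When $\tau=0$, testing (3) with a bump of radius $c\lambda$ gives $u(0)\gtrsim\lambda$. In both cases, therefore,

$$v_N\asymp h^3/\lambda^2 .$$

The next lemma quantifies the screening effect (Stein, 2002). Its proof adapts the cutoff iteration of Målqvist and Peterseim (2014) to a nonlocal operator.

**Lemma 2 (Screening Estimate).** For $h\le t\le r/100$,

$$\|\bar\chi_tu\|_*\lesssim h^3t^{-5/2},\qquad \|\bar\chi_tu\|_{L^1(U)}\lesssim h^3(h/t)^{3/2},\qquad \|u\|_{L^1(U)}\lesssim h^3 .$$

Moreover, $0\le v_N-v_i\lesssim h^6r^{-5}$.

*Proof.* Put $T_t=\|\bar\chi_tu\|_*$ and $M_t=\|\chi_tu\|_{L^1}$, and suppose $4t\le r/100$. Write

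$$u_1=\chi_tu,\qquad u_2=\bar\chi_tu,\qquad z=\bar\chi_{4t}u=\bar\chi_{4t}u_2 .$$

By (3), $\langle u,\bar\chi_{4t}z\rangle_*=0$. The sums over $N$ commute with multiplication, so

$$T_{4t}^2=\mathcal C(u_2,z)-\langle u_1,\bar\chi_{4t}z\rangle,\qquad \mathcal C(F,G):=\langle F,\chi_{4t}G\rangle-\langle\chi_{4t}F,G\rangle .$$

The supports of $u_1$ and $z$ are separated, and $|z(y)|\lesssim|y|^{1/2}T_{4t}$ by (P1). The kernel bound for $L$ then gives

$$|\langle u_1,\bar\chi_{4t}z\rangle|\lesssim t^{-5/2}M_tT_{4t}.$$

Split both arguments of $\mathcal C(u_2,z)$ using $\chi_{16t}+\bar\chi_{16t}=1$. The term with two outer pieces vanishes. The two mixed terms have separated supports, so the same estimate and (4) bound them by $C(h/t)^{3/2}T_tT_{4t}$.

For the inner pieces $F=\chi_{16t}u_2$ and $G=\chi_{16t}z$, we use Fourier series. With $\eta=\xi-\xi'$, the symbol of $L$ satisfies

$$|\hat L(\xi)-\hat L(\xi')|\lesssim|\eta|(1+t|\eta|)(t^{-1}+|\xi|)(t^{-1}+|\xi'|).$$

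Also $\sum_\eta|\hat\chi_{4t}(\eta)||\eta|(1+t|\eta|)\lesssim t^{-1}$. Young's inequality, followed by (P1), (P3) and (4), gives

$$|\mathcal C(F,G)|\lesssim t^{-1}\big(\|\nabla F\|_{L^2}+t^{-1}\|F\|_{L^2}\big)\big(\|\nabla G\|_{L^2}+t^{-1}\|G\|_{L^2}\big)\lesssim\frac ht\,T_tT_{4t}.$$

Let $\theta_t=t^{5/2}T_t$. These bounds, and (4) once more, yield

$$\theta_{4t}\le C(h/t)\theta_t+CM_t,\qquad M_{4t}\le M_t+C(h/t)^{3/2}\theta_t .$$

Thus $\max(M_t,\theta_t/C)$ grows by a factor of at most $1+C'h/t$ at each step, and the product of these factors is bounded. For $t\in[h,4h]$ the maximum is $O(h^3)$, by (P3) and (4). This proves the first claim. The $L^1$ claims follow from (4) and Cauchy–Schwarz on dyadic annuli.

Finally take $t=r/100$. The function $\chi_tu$ has the same $*$-norm for $N$ as for $S_{i-1}$, and by (3) its squared norm is $u(0)+T_t^2$. Applying (3) under exact conditioning gives

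$$v_i-\tau^2\ge\frac{u(0)^2}{u(0)+T_t^2}\ge u(0)-T_t^2 .\qquad∎$$

**Lemma 3 (Error on One Level).** Suppose $r_i\ge C_0h_i$ for all $i>m$ in $I_j$, and let $h,\rho$ denote $h_i,\rho_i$ at $i=4^j$. If $y_i=f(s_i)+\zeta_i$, with $\zeta=0$ when $\tau=0$, then

$$\Big(\sum_{i\in I_j}(\tilde e_i-e_i)(y)^2\Big)^{1/2}\lesssim(h/\rho)^{3/2}\big(\|f\|+|\zeta|+\rho^{-1/2}\|f\|_{H^1}\big).\tag{5}$$

If $\tau=0$ and $x\in C^2$, then

$$\tilde e_i(x)=(v_i/\tilde v_i)^{1/2}e_i(x)+O\big(\lambda_i^{1/2}\|x\|_{C^2}/m\big).\tag{6}$$

*Proof.* For $i\le m$ we have $\tilde e_i=e_i$. Otherwise let $N^0=N_i$ and $N^k=S_{i-1}\cap B_{2^kr_i}$ for $k\ge1$. Telescope $\tilde\ell_i-\ell_i$ through the prediction errors from these sets.

Let $D$ be the difference between the errors from $N^k$ and $N^{k+1}$, and let $t=2^{k+1}r_i$. It is supported in $B_t$, and $\operatorname{Var}D(Y)\lesssim h^6t^{-5}$ by Lemma 2. We claim that, with $B=B_{3t}$,

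$$D(y)^2\lesssim h^6t^{-5}\Big([f]_B^2+t^{-1}\|f\|_{H^1(B)}^2+\sum_{s_l\in B}\zeta_l^2\Big).\tag{7}$$

For $t>1/10$ we read $B$ as $\mathbb T$ and $[f]_B$ as $\|f\|$, and (7) follows from (1).

For $t\le1/10$, note that $D$ annihilates the columns of $\Sigma$ indexed by $N^k$. Subtract from $y$ their average multiplied by $c=f(0)/K(0)$. Let $\bar K$ be the average of $K(\cdot-q)$ over $q\in N^k$. On the support of $D$, the resulting vector equals

$$\chi_t(f-c\bar K)+\zeta1_B-c\tau^21_{N^k}/\#N^k .$$

The functions $t^{-1}(K(t\,\cdot)-K(0))$ are bounded in $H^{3/2}(B_4)$, so (P3) gives $\|\chi_t(\bar K-K(0))\|^2\lesssim t$. If $\tau>0$, also $1/\#N^k\lesssim\lambda^2/t^2\lesssim t$, because $t\gtrsim h$. By (P2) and (P3),

$$\|\chi_t(f-f(0))\|^2+tf(0)^2\lesssim[f]_B^2+t^{-1}\|f\|_{H^1(B)}^2 .$$

Now (1) and Cauchy–Schwarz give (7).

For fixed $k$, the discs $B$ belonging to $i\in I_j$ overlap $O(t^2/\lambda^2)$ times. Divide (7) by $\tilde v_i\asymp h^3/\lambda^2$, sum over $i$, and then sum the square roots over $k$. This gives (5) with $(\tilde\ell_i-\ell_i)/\sqrt{\tilde v_i}$ in place of $\tilde e_i-e_i$. The remaining term is $((v_i/\tilde v_i)^{1/2}-1)e_i$. Its coefficient is $O((h/\rho)^3)$, so it is controlled by (1).

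For $f=x\in C^2$, the bracket in (7) is $O(t\|x\|_{C^2}^2)$. Summing over $k$ gives (6). ∎

From now on $x$ is a linear combination of the covariates whose coefficient vector has length one. All estimates are uniform over such $x$. Let $u_i$ and $\tilde u_i$ denote the function $u$ for $N=S_{i-1}$ and $N=N_i$.

**Lemma 4 (Prediction Error of a Smooth Covariate).** If $h_i/r_i\to0$ and $r_i^4\lesssim h_i^3$, then

$$\tilde\ell_i(x)=-\frac{1}{2\pi K(0)r_i^2}\int_{\mathbb T}xu_i+o(h_i^3/r_i^2).$$

*Proof.* Drop the index, put the site at the origin, and note that $r\to0$. We will write the constant and linear functions on the disc as potentials of explicit distributions.

Let $\mu_0$ be the planar wave kernel, with Fourier transform $\cos|\xi|$. It has mass one and is supported in the closed unit disc. By Poisson's formula, its density inside the disc is $-(2\pi)^{-1}(1-|y|^2)^{-3/2}$. Put $\mu_k=y_k\mu_0$ for $k=1,2$. All three distributions have bounded Fourier transforms, so they act continuously on $H^{3/2}(B_3)$.

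Their projections on a unit direction $\omega$ are $(\delta_1+\delta_{-1})/2$ and $\omega_k(\delta_1-\delta_{-1})/2$. Since $|y|=\frac14\int_{|\omega|=1}|y\cdot\omega|\,d\omega$, we obtain

$$(|\cdot|*\mu_0)(y)=\frac\pi2,\qquad(|\cdot|*\mu_k)(y)=-\frac\pi4y_k\qquad(|y|\le1).$$

Near zero, $K(y)=K(0)-\sigma_0^2\kappa|y|+Q(y)$, where $Q\in C^2$ and $Q(y)=O(|y|^2)$. Define $\mu^r(f)=\mu(f(r\,\cdot))$. On the closed disc of radius $r$,

$$K*\mu_0^r=K(0)-\tfrac\pi2\sigma_0^2\kappa r+\text{rem},\qquad K*\mu_k^r=\tfrac\pi4\sigma_0^2\kappa y_k+\text{rem},\qquad x=x(0)+\nabla x(0)\cdot y+\text{rem}.\tag{8}$$

Each remainder has the form $r^2G(\cdot/r)$, with $G$ bounded in $H^{3/2}(B_3)$. By (P3) and $\|\tilde u\|\lesssim h^{1/2}$, applying $\tilde\ell$ to a remainder gives $O(h^{1/2}r^{3/2})$. This is $o(h^3/r^2)$, since the ratio of the two is $(r^4/h^3)(h/r)^{1/2}$.

Next, $\tilde\ell(K*\mu_k^r)=\mu_k^r(\tilde u)$ for $k=0,1,2$. Split $\tilde u$ with the cutoff $\chi_{r/100}$, and rescale the outer part as

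$$W=r^2h^{-3}(\bar\chi_{r/100}\tilde u)(r\,\cdot).$$

By Lemma 2 and (P1), $W$ is bounded in $H^{3/2}(B_3)$. By (4), each weak limit $W_\infty$ vanishes on $B_1$. Hence $\mu_k(W_\infty)=\lim_{a\uparrow1}\mu_k(W_\infty(a\,\cdot))=0$, and the outer part contributes $o(h^3/r^2)$.

By Lemma 2, the inner part has $L^1$ norm $O(h^3)$, all but $o(h^3)$ of which lies within $2\sqrt{hr}=o(r)$ of the origin. The densities of $\mu_0,\mu_1,\mu_2$ at the origin are $-1/(2\pi)$, $0$ and $0$. So (8) gives

$$\tilde\ell(x)=-\frac{x(0)}{2\pi K(0)r^2}\int\chi_{r/100}\tilde u+o(h^3/r^2).$$

Finally, in the $*$-norm for $N_i$,

$$\|\tilde u-u\|_*^2\le\operatorname{Var}(\tilde\ell-\ell)(Y)=\tilde v-v\lesssim h^6r^{-5}.$$

Thus (4) gives $\|\tilde u-u\|_{L^1(U)}=o(h^3)$. Lemma 2 for exact conditioning gives $x(0)\int\chi_{r/100}u=\int xu+o(h^3)$, which completes the proof. ∎

**Lemma 5 (Spurious Information).** There are constants $A>1$ and $\varepsilon_0>0$ with the following property. If $k\le n$, $h_k\le\varepsilon_0\rho_k$ and $\rho_k^4\le h_k^3$, then

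$$\sum_{k/A<i\le k}\tilde e_i(x)^2\gtrsim h_k^3/\rho_k^4 .$$

*Proof.* With the $*$-norm for $N=S_k$, let

$$P_k=\operatorname{Var}\Big(\int xZ\ \Big|\ Y_1,\dots,Y_k\Big)=\sup_f\frac{(\int xf)^2}{\|f\|_*^2}.$$

By (P4), $P_k\lesssim h_k^3$. The reverse bound holds for large $k$. When $\tau>0$, take $f=x$. When $\tau=0$, take the function in (P6), with $t$ a small multiple of $\lambda_k$, which interpolates $x$ on the set $S_k+(t,0)$. It vanishes on $S_k$ and satisfies $\int xf\gtrsim1$ and $\|f\|^2\lesssim\lambda_k^{-3}$.

The exact prediction errors are independent, so for a large fixed $A$ and all large $k$,

$$\sum_{k/A<i\le k}\frac{(\int xu_i)^2}{v_i}=P_{\lfloor k/A\rfloor}-P_k\gtrsim h_k^3 .$$

The hypotheses imply $\rho_k\le\varepsilon_0^3$, so $k/m$ is large when $\varepsilon_0$ is small. On this range of $i$ we have $r_i\asymp\rho_k$ and $\tilde v_i\asymp v_i\asymp kh_k^3$. The error terms of Lemma 4, squared and divided by $\tilde v_i$, sum to $o(h_k^3/\rho_k^4)$ as $\varepsilon_0\to0$. The triangle inequality gives the result. ∎

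### B.4 Proof of Theorem 2: Response and Noise-Free Models

The quantity $h_i^3/\rho_i^4$ equals $i/m^2$ in the response model and $i^{1/2}/m^2$ in the noise-free model.

*Part 2.* If $m/m_n^*\to\infty$, this quantity is uniformly small, so Lemma 3 applies on every level. Only levels with $\rho\lesssim1$ contribute. Summing the squares of (5) and using (1),

$$\sum_i(\tilde e_i-e_i)(y)^2\lesssim(m_n^*/m)^2\,y^T\Sigma^{-1}y .$$

This proves the eigenvalue claim, and Lemma 1(i) applies.

*Part 1.* By Lemma 1(ii), it suffices to show that $x^T\tilde\Sigma^{-1}x\to\infty$ uniformly in $x$. In the noise-free model, take $m_0\ge\varepsilon_0^{-2}$ and $k=n$ in Lemma 5. The lower bound is $n^{1/2}/m^2\to\infty$.

In the response model, pass to a subsequence on which $m$ is constant or tends to infinity. Theorem 1 covers the first case. In the second, take $k=\min(n,\lfloor\varepsilon_0^6m^3\rfloor)$ in Lemma 5. The lower bound is $k/m^2\to\infty$. ∎

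### B.5 Proof of Theorem 2: Latent Model

All predictors are now computed under $\mathbf K$, so $h_i=\lambda_i$. We take $m_0$ large enough that Lemma 3 applies on every level and $m_0\ge\varepsilon_0^{-2}$.

The functions $\psi_i=u_i/\sqrt{v_i}$ are orthonormal in $H$, and $\psi_i$ vanishes on $S_{i-1}$. Identify a vector $g$ with its minimum-norm interpolant

$$\Psi a=\sum_ia_i\psi_i,\qquad a_i=e_i(g).$$

Its approximate coefficients $b_i=\tilde e_i(g)$ satisfy $b=(I+E)a$, where $E_{ik}=(\tilde e_i-e_i)(\psi_k)$ is lower triangular.

Write $a_{(l)}$ and $a_{(\le l)}$ for the restrictions of $a$ to level $l$ and to the levels up to $l$. Put

$$\Lambda_j(a)=\sum_{l\le j}2^{-l/2}|a_{(l)}|.$$

Lemma 2 and (P1) give $|\psi_i(y)|\lesssim\lambda_i^{1/2}(1+|y-s_i|/\lambda_i)^{-5/2}$, because the tail of $\psi_i$ vanishes at a site within $C\lambda_i$ of $y$. This bound, together with (P4) and (P1), yields

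$$\|\Psi a_{(l)}\|_\infty\lesssim2^{-l/2}\max_{I_l}|a_i|,\qquad \|\Psi a_{(l)}\|_{L^2}\lesssim2^{-3l/2}|a_{(l)}|,\qquad \|\Psi a_{(l)}\|_{H^1}\lesssim2^{-l/2}|a_{(l)}|.\tag{9}$$

Applying (5) to $\Psi a_{(\le l)}$ gives

$$|(Ea)_{(l)}|\lesssim m^{-3/4}|a_{(\le l)}|+m^{-1}2^{l/2}\Lambda_l(a).$$

Suppose $2^j\le m^{13}$ and $m$ is large. Multiplying by $2^{-l/2}$ and summing gives $\Lambda_j(Ea)\lesssim(m^{-3/4}+j/m)\Lambda_j(a)$. Hence $\Lambda_j(a)\le2\Lambda_j(b)$. Summing squares instead, and absorbing the small multiple of $|(Ea)_{(\le j)}|$, we obtain

$$|(a-b)_{(\le j)}|\lesssim m^{-1/2}|b_{(\le j)}|+m^{-1}2^{j/2}\Lambda_j(b).\tag{10}$$

**Proof of part 2.** Let $\delta=m^{-1/2}+n^{1/6}/m$, which tends to zero. Inequality (10) holds on all levels, and $\Lambda_j(b)\lesssim|b|$. Split $a-b$ at a level $J$ with $2^J\asymp n^{1/3}$.

The coarse part satisfies $\|\Psi(a-b)_{(\le J)}\|\lesssim\delta|b|$. By (P5) and (9), the values of the fine part at the $n$ sites have Euclidean norm at most

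$$C\sum_{l>J}n^{1/2}2^{-3l/2}\big(m^{-1/2}+2^{l/2}/m\big)|b|\lesssim\delta|b| .$$

Regard $\Psi$ as a matrix and put $\tilde\Psi=\Psi(I+E)^{-1}$. By (1), the operator norm of $\Sigma^{-1/2}(\tilde\Psi-\Psi)$ is $O(\delta)$. Since

$$\Sigma=\Psi\Psi^T+\tau^2I,\qquad \tilde\Sigma=\tilde\Psi\tilde\Psi^T+\tau^2I,$$

we get $z^T\tilde\Sigma z=(1+O(\delta))z^T\Sigma z$ for all $z$. Lemma 1(i) applies.

**Proof of part 1.** Suppose, for a contradiction, that $x^T\tilde\Sigma^{-1}x$ is bounded along a subsequence, where $x$ may depend on $n$. We have

$$x^T\tilde\Sigma^{-1}x=\min_f\Big\{\sum_i\tilde e_i(f)^2+\tau^{-2}|f-x|^2\Big\}.$$

Let $f$ be the minimizer, and let $g=f-x$ have coefficients $a$ and $b$. We will show that $g$ is both small and not small on the early sites.

Since $|g|\lesssim1$, (P4) and (P6) give $\|g\|_{L^2}\lesssim n^{-1/2}$. By (6),

$$b=b'+b'',\qquad |b'|\lesssim1,\qquad |b_i''|\lesssim\lambda_i^{1/2}/m .\tag{11}$$

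*Step 1: $g\to0$ uniformly.* Fix a row $i$ of $E$ and a level $l$ no later than that of $i$. By Bessel's inequality and Lemma 2, $\sum_kE_{ik}^2\lesssim m^{-5/2}$. So the $O(m)$ indices $k\in I_l$ with $|s_k-s_i|\le C\sqrt m\,2^{-l}$ contribute $O(m^{-3/4})$ to $\sum_{k\in I_l}|E_{ik}|$.

For the other indices, $|s_k-s_i|\ge2r_i$. Then $E_{ik}=\tilde e_i(\psi_k)$ involves only the tail of $\psi_k$, and Lemma 2 gives $|E_{ik}|\lesssim(\lambda_k/|s_k-s_i|)^{5/2}$. Summing,

$$\sum_{k\in I_l}|E_{ik}|\lesssim m^{-1/4}.$$

Thus $E$ has norm $O(m^{-1/4})$ with respect to $\max_i\lambda_i^{1/4}|a_i|$. Since $\max_i|b_i|\lesssim1$, we get $|a_i|\lesssim\lambda_i^{-1/4}$ if $m_0$ is large. By (9),

$$\|\Psi a_{(l)}\|_\infty\lesssim2^{-l/4}.\tag{12}$$

For each fixed $j$, the functions $\Psi a_{(\le j)}$ are bounded in $H$. With (12) and (P1), this makes the functions $g$ equicontinuous. They tend to zero in $L^2$, hence uniformly. By (P6), $b_i\to0$ for each fixed $i$.

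*Step 2: a lower bound on the early sites.* Let $k=Rm^4$ for a large fixed integer $R$, and write $|g|_k^2=\sum_{i\le k}g(s_i)^2$. Eventually $k\le n$. Lemma 5 gives $\sum_{k/A<i\le k}\tilde e_i(x)^2\gtrsim R^{1/2}$. Since $\sum_i\tilde e_i(f)^2$ is bounded, the same lower bound holds for $g$ once $R$ is large.

On the other hand, applying (5) to the interpolant in (P6) gives

$$\sum_{k/A<i\le k}\tilde e_i(g)^2\lesssim k^{1/2}|g|_k^2 .$$

Therefore

$$m|g|_k\gtrsim1 .\tag{13}$$

If $m$ is bounded along a further subsequence, this contradicts Step 1. We may therefore assume $m\to\infty$. Constants may now depend on $R$.

*Step 3: an upper bound on the early sites.* Let $J=\lfloor13\log_2m\rfloor$ and $G=\Psi a_{(\le J)}$. Then $G=g$ on $S_k$. By (12) and the hypothesis $m=o(n^{1/6})$,

$$\|G\|_{L^2}\lesssim n^{-1/2}+m^{-13/4}=o(m^{-3}).$$

By (11), $2^{-l/2}|b_{(l)}|\lesssim2^{-l/2}+1/m$. Each fixed level of $b$ tends to zero, and $J/m\to0$. Hence $\Lambda_J(b)\to0$. By (10), the vector $c=(a-b'')_{(\le J)}$ satisfies

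$$|c_{(\le l)}|\lesssim1+o(1)\,2^{l/2}/m\qquad\text{uniformly in }l.$$

Fix a small $\theta>0$ and put $t=\theta^3/m^2$, so that $S_k$ is $t$-separated and $t^{-2}>k$. With $\mathcal DF=F-\phi_t*F$, decompose

$$G=\phi_t*G+\mathcal D\Psi c+\mathcal D\Psi b''_{(\le J)} .$$

We bound the three terms in $|\cdot|_k$, using (P5) and (9).

- The first term is at most $Ct^{-1}\|G\|_{L^2}=o(1/m)$.
- In the second term, the levels with $2^{-l}\ge t$ together contribute at most $Ct^{1/2}+o(1/m)$. Each finer level vanishes on $S_k$, so it contributes at most $Ct^{-1}2^{-3l/2}|c_{(l)}|$. These contributions sum to the same bound, which is $C\theta^{3/2}/m+o(1/m)$.
- In the third term, the levels with $2^{-l}\ge\theta/m^2$ have total $H$-norm $O(\theta^{-1/2})$, so they contribute $O(\theta/m)$. The finer levels have total supremum norm $O(\theta/m^3)$. Since $k^{1/2}\asymp m^2$, they also contribute $O(\theta/m)$.

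Hence $\limsup m|g|_k\lesssim\theta$. As $\theta$ is arbitrary, this contradicts (13). So $x^T\tilde\Sigma^{-1}x\to\infty$ uniformly in $x$, which means $\tilde V\to0$. Lemma 1(ii) shows that every coverage probability tends to zero. ∎
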